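# Sample Complexity of Vertex Sign Recovery by Online Signed Sampling on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In online signed sampling, each measurement of a bandlimited graph signal returns the sign at one vertex or compares the two ends of one edge. We ask how many noiseless measurements recover the signs at all $N$ vertices, except where the signal is at most $\gamma$ times its peak magnitude. For bandwidth $B\ge5$ and $\gamma=N^{-a}$, with $a$ a sufficiently large constant, we determine this number up to factors polylogarithmic in $N$, on every graph and for the least favorable orthonormal basis. If every signal must be handled, it is the size of the largest induced $B$-colorable subgraph. If the signal direction is uniformly random and failure probability $\gamma$ is allowed, it is $B$ plus the independence number. Both upper bounds hold for every basis. When $N>2B$ and some $B$ vertices are adjacent to all the rest, the first lower bound also holds for the lowest $B$ Laplacian frequencies under suitable positive edge weights.

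**Index Terms**—Graph signal processing, signed sampling, comparison queries, sample complexity, graph coloring.

## I. Introduction

A customer can seldom give a precise score, but can easily say whether a product is acceptable, or which of two similar products is better. Liu, Feng, Ji and Hu [1] modeled such feedback as *signed sampling*. The scores form a bandlimited signal on a graph, and a sample is the sign of a vertex value or of a difference across an edge. Samples are chosen online, each in the light of the earlier answers.

The policy proposed in [1] divides the feasible region as evenly as possible. It is shown there to achieve a fraction $1-1/e$ of the best expected reduction in volume. However, one even split already removes half of the volume, so this guarantee does not tell us what sampling budget to choose. The experiments in [1] address a stronger question, by measuring how soon online sampling catches up with full sampling.

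We study that question with full vertex sampling as the benchmark: how many online samples reveal all vertex signs, and which property of the graph decides this number? For the complete graph, Kane, Lovett, Moran and Zhang [2] gave an upper bound nearly linear in $B$. Their method sorts subsets of the vertices, which is impossible when most pairs cannot be compared.

Let $\alpha_k$ be the largest number of vertices in an induced $k$-colorable subgraph, so that $\alpha=\alpha_1$ is the independence number. Errors are tolerated only where the signal is at most $\gamma$ times its peak magnitude. We prove three results.

1. **Arbitrary signals (Theorem 1).** Put $\kappa=\lceil B\ln(1/\gamma)\rceil$. For every graph and basis, $O(\alpha_\kappa\ln^4N)$ samples suffice deterministically. On every graph, some basis requires $\Omega(\alpha_\kappa/\ln N)$ samples, provided that $B\ge5$, $\gamma$ is below a constant, and $\kappa$ exceeds a constant multiple of $\ln N$.
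2. **Random signals (Theorem 2).** Under the uniform prior that underlies [1], $O((B+\alpha)\ln^5(N/\gamma))$ samples suffice with probability $1-\gamma$. On every graph, some basis requires $\Omega(B+\alpha)$ samples, provided that $B\ge3$ and $\gamma$ is below a suitable inverse power of $N$.
3. **Laplacian bands (Theorem 3).** The lower bound for arbitrary signals also holds for the low-pass band of a suitably weighted Laplacian. This needs $B$ vertices adjacent to all the rest, $5\le B<N/2$, and $\gamma\le N^{-18}$.

The upper bounds rest on two new tools. The first finds long sorted lists in an arbitrary graph with logarithmically many comparisons per vertex. The second shows that, for a uniform distribution on a convex body, the signs along a sorted list can be inferred from a sublist whose length does not depend on the dimension. The second tool also gives a sampling budget for the volume-dividing policy of [1].

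Section II discusses earlier work. Sections III and IV set up the model and the problem. Section V presents the algorithms, and Section VI states their guarantees and the lower bounds. Section VII gives examples, and Section VIII concludes. The longer proofs are in the appendices, and Table I collects the main symbols.

**TABLE I: NOTATION**

| Symbol | Meaning |
|---|---|
| $N$, $B$ | number of vertices, bandwidth |
| $\mathcal X$ | space of bandlimited signals |
| $\gamma$ | relative tolerance |
| $\kappa$, $\ell$ | $\lceil B\ln(1/\gamma)\rceil$ and $\ln(N/\gamma)$ |
| $\alpha_k$ | size of the largest induced $k$-colorable subgraph |
| $\nu$ | uniform distribution on the feasible body |
| $\pi$, $\mathcal C(\pi)$ | a chain and the cone on which it holds |
| $\mathcal F(\pi)$, $\mathcal F_\nu(\pi)$ | vertices settled by $\pi$ |
| $\mathcal W$ | vertices not yet labeled |
| $C$, $c$ | positive absolute constants, which may vary between formulas |

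## II. Related Works

### A. Sign Measurements and Comparison Queries

Adaptive one-bit measurements can make the recovery error decay exponentially when the thresholds can be chosen freely [3]. In signed sampling, the available measurements are fixed by the graph and the basis. With a fixed pool and vertex signs alone, a sampler may have to inspect essentially every point, even in low dimension [4].

The closest work is [2], which allows comparisons between all pairs. In our notation, it recovers all signs with $\tilde O(B\log(1/\gamma)\log N)$ queries when every $|x_v|$ is at least $\gamma\|\boldsymbol x\|_\infty$. It also shows that $\Omega(N)$ queries may be needed in dimension three without such a condition, so some tolerance is unavoidable.

We use three ideas from [2]: the pigeonhole argument of Lemma 1, repeated inference from a subsample, and lower bounds that hide one exceptional label among uninformative comparisons. Our passage from a subsample to the whole vertex set is a sample compression argument in the sense of [5].

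Hopkins, Kane and Lovett [6] study an average-case version in which the points are random and all pairs can be compared. In Theorem 2, the points and the graph are arbitrary and the signal is random.

### B. Sorting with Restricted Comparisons

Generalized sorting [7] recovers a total order by comparisons along edges, under the promise that consecutive elements are adjacent. It can now be done with $O(N\log N)$ expected comparisons [8]. That promise is absent here. Without it, learning all edge directions can take quadratically many comparisons, as in a complete bipartite graph with one side above the other.

Lemma 2 therefore seeks only a cover by long sorted lists. It uses centroids, whose role in sorting goes back at least to [9]; see also [8], [10]. Its polytope is motivated by the duality between chains and unions of antichains [11].

Theorem 3 realizes a prescribed subspace by Laplacian eigenvectors. A related universality result for weighted graphs is given in [12]. In our setting the edge set is prescribed, and the signs on every edge must be controlled.

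## III. Signal Model and Sign Information

### A. System Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $N\ge3$ vertices. Let $\boldsymbol U_B\in\mathbb R^{N\times B}$ have orthonormal columns, and let $\mathcal X$ be its range. As in [1], any orthonormal basis is allowed. The graph and the basis are known, and the nonzero signal $\boldsymbol x=\boldsymbol U_B\boldsymbol h$ is unknown.

A *sample* is either $\operatorname{sgn}(x_v)$ for a vertex $v$, or $\operatorname{sgn}(x_u-x_v)$ for an edge $uv$. Its value lies in $\{-1,0,1\}$. Throughout, $0<\gamma\le1/2$.

**Definition 1.** A labeling $\boldsymbol s\in\{-1,1\}^{\mathcal V}$ is *$\gamma$-correct* if
$$s_vx_v\ge-\gamma\|\boldsymbol x\|_\infty\qquad\text{for all }v\in\mathcal V .$$

If every $|x_v|$ exceeds $\gamma\|\boldsymbol x\|_\infty$, the only $\gamma$-correct labeling is $\operatorname{sgn}(\boldsymbol x)$. Any method for estimating the signal direction then receives exactly the data of full vertex sampling.

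### B. Feasible Region and Chains

Samples and correctness are unchanged by positive scaling of $\boldsymbol x$. A uniformly random direction can therefore be modeled by taking $\boldsymbol h$ uniform in the unit ball. Given the answers so far, $\boldsymbol h$ is uniform on the convex body of consistent coefficients, denoted $\hat{\mathcal J}$ in [1]. We write $\nu$ for this distribution.

**Definition 2.** A *chain* $\pi=(s;v_1,\dots,v_k)$ consists of a sign $s\in\{-1,1\}$ and $k\ge0$ distinct vertices, which need not be adjacent. It *holds* if
$$0\le sx_{v_1}\le\dots\le sx_{v_k}.$$
The convex cone of coefficients for which it holds is $\mathcal C(\pi)$. A *subchain* is obtained by deleting vertices.

For $k\ge1$, the number of chains of length at most $k$ is at most
$$2(N+1)^k\le N^{3k}.\tag{1}$$

The vertices *settled* by $\pi$ form the set
$$\mathcal F(\pi)=\{v:\ sx_v\ge-\gamma\|\boldsymbol x\|_\infty\text{ throughout }\mathcal C(\pi)\}.$$

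For random signals we use a relaxed version. In that setting we rescale $\boldsymbol U_B$ so that its largest row norm is $1$. Then $|x_v|\le1$ on the unit ball. For $\tau,\eta\in(0,1/2)$, let
$$\mathcal F_\nu(\pi)=\{v:\ \nu(\mathcal C(\pi)\cap\{sx_v<-\tau\})\le\eta\}.$$

Both sets contain the vertices of $\pi$. Both can only shrink when $\pi$ is replaced by a subchain.

## IV. The Problem of the Minimal Sampling Budget

An online sampler with budget $M$ takes at most $M$ samples and then outputs a labeling. It may be randomized. We count samples only and do not restrict computation. We consider two requirements.

- **Arbitrary signals.** For every signal in $\mathcal X$, the output is $\gamma$-correct with probability at least $2/3$. The least sufficient budget is $M_{\rm all}$.
- **Random signals.** For a uniformly random direction, the output is $\gamma$-correct with probability at least $1-\gamma$. The least sufficient budget is $M_{\rm rand}$.

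Both budgets depend on $\mathcal G$, $\boldsymbol U_B$ and $\gamma$, and both are at most $N$. Our aim is to find their largest values over $\boldsymbol U_B$, separately for each graph.

The parameter $\alpha_k$ is nondecreasing in $k$. For positive integers $j$ and $k$,
$$\alpha_k\ge\min(k,N),\qquad \alpha_{jk}\le j\alpha_k.\tag{2}$$
The second inequality follows by dividing the colors into $j$ groups.

## V. Online Sampling Algorithms

### A. Representative Subsets

Let $\mathfrak F$ be a nonempty family of subsets of $\mathcal W$. A subset $\mathcal S\subseteq\mathcal W$ of size $m$ is *representative* for $\mathfrak F$ if
$$|\mathcal F\cap\mathcal S|\le \frac{2m|\mathcal F|}{|\mathcal W|}+\ln|\mathfrak F|+1\qquad\text{for all }\mathcal F\in\mathfrak F.\tag{3}$$

Such a subset exists whenever $m\le|\mathcal W|$. Indeed, for a uniformly random $\mathcal S$, comparison with sampling with replacement [13, Theorem 4] gives $\mathbb E\,e^{|\mathcal F\cap\mathcal S|}\le e^{2m|\mathcal F|/|\mathcal W|}$. By Markov's inequality and a union bound, (3) fails with probability at most $1/e$. Choosing a representative subset uses no samples.

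### B. Partial Sorting Along Edges

Order the vertices by signal value, breaking ties by index, and write $\prec$ for this order. The *known order* on a set $\mathcal S$ is the transitive closure of the comparisons made by the procedure below. A *list* is a subset that is totally ordered in the known order.

Given $\mathcal S$ of size $m$ and an integer $L\ge1$, the procedure maintains the polytope $\mathcal Q$ of all $(\boldsymbol y,\boldsymbol z)\in[0,L]^{\mathcal S}\times[0,1]^{\mathcal S}$ such that
$$\sum_{v}z_v\ge\frac m4,\qquad y_v-y_u\ge z_u-\frac1{16}\quad\text{for each sampled edge with }u\prec v.\tag{4}$$
It repeats two steps.

1. Form a maximal family of disjoint lists of $L$ vertices each. If they cover at least $m/2$ vertices, return them.
2. Otherwise let $(\boldsymbol y,\boldsymbol z)$ be the centroid of $\mathcal Q$. Sample an edge $uv$ inside $\mathcal S$ with $z_u,z_v\ge1/8$ and $|y_u-y_v|<1/16$.

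Lemma 2 shows that such an edge exists when $m>8\alpha_{16L}$.

### C. Sampling an Arbitrary Signal

Set
$$k_0=\lceil2B\log_2(6B/\gamma)\rceil,\qquad L_0=\lceil48k_0\ln N\rceil,\qquad m_0=8\alpha_{16L_0}+1 .$$

**Algorithm 1**

1. Set $\mathcal W\gets\mathcal V$.
2. While $|\mathcal W|>m_0$, perform the following round.
   - Choose $\mathcal S\subseteq\mathcal W$ of size $m_0$, representative for all sets $\mathcal W\cap(\mathcal F(\pi_1)\cup\dots\cup\mathcal F(\pi_n))$ in which $1\le n\le2m_0/L_0$ and each chain has length at most $k_0$.
   - Partially sort $\mathcal S$ with $L=L_0$, and sample every vertex of $\mathcal S$.
   - Split each returned list into its nonnegative part and its negative part. This gives two chains that hold.
   - For each of these chains $\pi$, label the vertices of $\mathcal W\cap\mathcal F(\pi)$ with the sign of $\pi$ and remove them from $\mathcal W$.
3. Sample and label the remaining vertices. A zero may receive either label.

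### D. Sampling a Random Signal

Set
$$\tau=\frac{\gamma^2}{8\sqrt{B+2}},\qquad\eta=\frac{\gamma}{8N}.$$
Let $k_1=O(\ell^3)$ be the integer supplied by Lemma 3 for these values, and put
$$L_1=\lceil6k_1\ln N+2\rceil,\qquad m_1=2\alpha_{L_1}+1 .$$

A sample is *$\theta$-balanced* if each of the answers $1$ and $-1$ has $\nu$-probability at least $\theta$. Its *prediction* is the likelier of the two statements "$\ge0$" and "$\le0$", with ties broken by a fixed rule. If a sample is not $\theta$-balanced, its prediction fails with probability less than $\theta$.

A *predicted path* is a chain whose consecutive vertices are adjacent and whose defining inequalities are all predictions. Sampling its first vertex and its edges reveals whether it holds.

**Algorithm 2**

1. Set $\mathcal W\gets\mathcal V$.
2. While $|\mathcal W|>m_1$, perform one of the following steps, with $\nu$ taken at the start of the step.
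   - *Splitting step.* If a $1/(2L_1)$-balanced sample exists, take it.
   - *Path step.* Otherwise choose a predicted path $\pi$ of length $L_1$ that maximizes $|\mathcal W\cap\mathcal F_\nu(\pi)|$, and take its $L_1$ samples. If $\pi$ holds, label $\mathcal W\cap\mathcal F_\nu(\pi)$ with the sign of $\pi$ and remove it from $\mathcal W$.
3. Sample and label the remaining vertices.

## VI. Analysis

We use four classical facts.

- **(F1)** A half-space that misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [14].
- **(F2)** Every orientation of a graph with chromatic number $k$ has a directed path on $k$ distinct vertices [15], [16].
- **(F3)** Let $Y$ be a nonzero linear functional of a uniform point in a convex body, with mean $\mu$ and standard deviation $\sigma$. Then $Y$ has a log-concave density bounded by $1/\sigma$, and $\mathbb P(|Y-\mu|>t\sigma)\le e^{1-t}$ for $t>1$ [17, Section 5].
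- **(F4)** Any $n\ge1$ hyperplanes through the origin divide $\mathbb R^B$ into at most $2\sum_{i<B}\binom{n-1}{i}\le2n^{B-1}$ cells [18].

### A. Arbitrary Signals

The first lemma is the argument of [2], stated here for the tolerance of Definition 1.

**Lemma 1.** Every chain $\pi$ has a subchain $\pi'$ of length at most $k_0$ such that $\mathcal F(\pi')$ contains all vertices of $\pi$.

*Proof:* Appendix A. ∎

The second lemma supplies long chains. Its cost per vertex is logarithmic in their length.

**Lemma 2.** If $m>8\alpha_{16L}$, partial sorting is well defined and stops after at most $3m\ln(1024L)$ samples.

*Proof:* Appendix B. ∎

**Theorem 1.** Let $\mathcal G$ be any graph and let $\kappa=\lceil B\ln(1/\gamma)\rceil$.

(a) For every basis and every signal, Algorithm 1 returns a $\gamma$-correct labeling after at most $C\alpha_\kappa\ln^4N$ samples.

(b) Suppose that $5\le B\le N$, $\gamma\le e^{-18}$ and $B\ln(1/\gamma)\ge90\ln N$. Then some basis has $M_{\rm all}\ge c\,\alpha_\kappa/\ln N$. This holds even if the signal is promised to satisfy $\min_v|x_v|>\gamma\|\boldsymbol x\|_\infty$.

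*Proof:* Appendix C. ∎

The gap between (a) and (b) does not depend on $\gamma$. The theorem thus also describes the effect of precision: the number of colors that matters is the bandwidth times the number of bits of tolerance.

### B. Random Signals

For random signals, the bandwidth disappears from Lemma 1.

**Lemma 3.** For $\tau,\eta\in(0,1/2)$ there is a positive integer $k_1\le C\ln^3(1/(\tau\eta))$ with the following property. In any dimension, let $\nu$ be uniform on a convex body on which all $|x_v|\le1$. Then every chain $\pi$ has a subchain $\pi'$ of length at most $k_1$ such that $\mathcal F_\nu(\pi')$ contains all vertices of $\pi$.

*Proof:* Appendix D. ∎

**Lemma 4.** With the parameters of Section V-D, if $|\mathcal W|\ge m_1$, some predicted path $\pi$ of length $L_1$ satisfies
$$|\mathcal W\cap\mathcal F_\nu(\pi)|\ge\frac{L_1}{4m_1}|\mathcal W| .$$

*Proof:* Choose $\mathcal S\subseteq\mathcal W$ of size $m_1$, representative for the sets $\mathcal W\cap\mathcal F_\nu(\pi')$ with $\pi'$ of length at most $k_1$. More than $\alpha_{L_1}$ vertices of $\mathcal S$ share a predicted sign $s$, so they induce a graph with chromatic number greater than $L_1$. Orient its edges in the predicted direction of increasing $sx_v$. By (F2), $\mathcal S$ contains a predicted path $\pi$ of length $L_1$.

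Let $\pi'$ be the subchain from Lemma 3. By (1) and (3),
$$L_1\le|\mathcal S\cap\mathcal F_\nu(\pi')|\le\frac{2m_1|\mathcal W\cap\mathcal F_\nu(\pi')|}{|\mathcal W|}+3k_1\ln N+1 .$$
The last two terms total at most $L_1/2$, and $\mathcal F_\nu(\pi')\subseteq\mathcal F_\nu(\pi)$. ∎

**Theorem 2.** Let $\mathcal G$ be any graph, and let the signal direction be uniformly random.

(a) For every basis, with probability at least $1-\gamma$, Algorithm 2 returns a $\gamma$-correct labeling after at most $C(B+\alpha)\ln^5(N/\gamma)$ samples. This quantity therefore bounds $M_{\rm rand}$.

(b) If $3\le B\le N$ and $\gamma\le N^{-C}$, some basis has $M_{\rm rand}\ge c(B+\alpha)$.

*Proof:* Appendix E. ∎

The same lemmas apply to the exact volume-dividing policy of [1]. We make no claim about its approximation by extreme vectors.

**Corollary 1.** Discard the samples that vanish identically on $\mathcal X$, and always take the sample that divides the feasible volume most evenly. For every graph, basis and $\varepsilon\in(0,1)$, a budget of $C\varepsilon^{-1}B\alpha\ln^6(N/\gamma)$ yields a labeling that is $\gamma$-correct with probability at least $1-\gamma-\varepsilon$ for a uniformly random direction.

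*Proof:* Appendix E. ∎

### C. Laplacian Bands

The upper bounds cover every graph Fourier basis, whereas the lower bounds so far use specially chosen bases. For the following graphs, it suffices to choose the edge weights.

**Theorem 3.** Let $5\le B<N/2$ and $\gamma\le N^{-18}$. Suppose that $\mathcal G$ has $B$ vertices, each adjacent to all of the remaining $N-B$ vertices. Then $\mathcal G$ has positive edge weights for which the lowest $B$ eigenvectors of the combinatorial Laplacian give
$$M_{\rm all}\ge c\,\alpha_\kappa/\ln N .$$

*Proof:* Appendix F. ∎

The graph on the remaining $N-B$ vertices is arbitrary, and the $B$ special vertices change $\alpha_\kappa$ by at most $B$.

## VII. Examples

Take $B\ge5$ and $\gamma=N^{-a}$, with $a$ a sufficiently large constant. By (2), $\alpha_B\le\alpha_\kappa\le\lceil a\ln N\rceil\alpha_B$. Theorems 1 and 2 then give
$$\max_{\boldsymbol U_B}M_{\rm all}=\tilde\Theta(\alpha_B),\qquad\max_{\boldsymbol U_B}M_{\rm rand}=\tilde\Theta(B+\alpha),$$
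where the tilde hides powers of $\ln N$.

**Ring lattices.** Let $d$ divide $N$, and join vertices whose cyclic distance is less than $d$. The vertices split into $N/d$ cliques of size $d$, and each residue class modulo $d$ is independent. Hence $\alpha_k=N\min(k,d)/d$. The two budgets are $\tilde\Theta(\min(N,BN/d))$ and $\tilde\Theta(B+N/d)$. For $B=d=\sqrt N$, they are about $N$ and $\sqrt N$.

**Erdős–Rényi graphs.** With edge probability $p$, a union bound gives $\alpha=O(p^{-1}\ln N)$ with high probability. For every basis, including the graph's own Laplacian eigenvectors, $\tilde O(B/p)$ samples then suffice for all signals. For random signals, $\tilde O(B+1/p)$ suffice.

**A clique joined to an independent set.** Let the clique have at least $B$ vertices and the independent set $n\ge1$ vertices. Then $\alpha=n$ and $\alpha_B=n+B-1$, so both budgets are $\tilde\Theta(B+n)$. Together with the ring lattices, this shows that $B$ and $\alpha$ alone do not determine the budget for arbitrary signals.

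## VIII. Conclusion

For the least favorable basis, and in the stated parameter ranges, two graph parameters determine the budget for recovering all vertex signs up to logarithms. They are $\alpha_\kappa$ for arbitrary signals and $B+\alpha$ for random ones. A particular basis can be easier than the least favorable one, and finding its exact budget remains open. We have also not addressed the logarithmic gaps, running time, persistent noise, or the recovery of all edge signs.

## Appendix A: Proof of Lemma 1

By symmetry, let $s=1$. Scan $\pi$ in order, and keep a vertex only if it is not settled by the subchain kept so far. The resulting subchain $\pi'=(1;v_1,\dots,v_k)$ settles every vertex of $\pi$. It remains to bound $k$, and we may assume $k\ge1$.

Define linear functionals on $\mathcal X$ by $X_0=0$, $X_i=x_{v_i}$ and $d_i=X_i-X_{i-1}$. Use the norm
$$\|f\|_*=\max\{f(\boldsymbol x):\boldsymbol x\in\mathcal X,\ \|\boldsymbol x\|_\infty\le1\}.$$
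Every subset sum of $d_1,\dots,d_k$ is a combination of $X_1,\dots,X_k$ with coefficients in $\{-1,0,1\}$. It therefore has norm at most $k$.

Suppose that the sums of two distinct subsets are within distance $\gamma$. Their difference, with a suitable sign, is $f=\sum_{i\le j}\beta_id_i$, where $\beta_i\in\{-1,0,1\}$ and $\beta_j=-1$. Then
$$X_j=\sum_{i<j}(1+\beta_i)d_i-f .$$
Whenever $(1;v_1,\dots,v_{j-1})$ holds, the sum is nonnegative, so $X_j\ge-\gamma\|\boldsymbol x\|_\infty$. Thus $v_j$ would not have been kept, a contradiction.

The $2^k$ subset sums are therefore more than $\gamma$ apart in a $B$-dimensional normed space. Comparing volumes of balls gives
$$2^k\le(1+2k/\gamma)^B\le(3k/\gamma)^B .$$
Put $y=k/B$. Since $\log_2y\le y/2+1$, we obtain $y\le y/2+\log_2(6B/\gamma)$. Hence $k\le k_0$. ∎

## Appendix B: Proof of Lemma 2

Consider any moment at which the procedure does not return.

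*The polytope is large.* Let $\mathcal A$ be the set of vertices left uncovered by the maximal family. Then $|\mathcal A|>m/2$, and $\mathcal A$ contains no list of $L$ vertices. Let $z_v^*$ be the indicator of $v\in\mathcal A$. Let $y_v^*$ be the largest size of a list in $\mathcal A$ lying strictly below $v$ in the known order. Then $0\le y_v^*\le L-1$, and
$$y_v^*\ge y_u^*+z_u^*$$
for every sampled edge with $u\prec v$.

Consider the cube given by $y_v\in[y_v^*,y_v^*+1/32]$, $z_v\in[0,1]$ and $|z_v-z_v^*|\le1/32$. On this cube, $\sum_vz_v\ge31m/64$, and each sampled edge satisfies
$$y_v-y_u\ge z_u^*-\tfrac1{32}\ge z_u-\tfrac1{16}.$$
The cube lies in $\mathcal Q$, so $\operatorname{Vol}(\mathcal Q)\ge32^{-2m}$.

*The required edge exists.* At the centroid, $\sum_vz_v\ge m/4$. Hence at least $m/8>\alpha_{16L}$ vertices have $z_v\ge1/8$. Color them by $\lfloor16y_v\rfloor$. The centroid is an interior point, so at most $16L$ colors are used. This coloring cannot be proper, and a monochromatic edge has $|y_u-y_v|<1/16$.

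*Either answer removes the centroid.* If $u\prec v$, the new constraint in (4) is $y_v-y_u\ge z_u-1/16$. At the centroid, its right side is at least $1/16$ and its left side is smaller. The case $v\prec u$ is symmetric. By (F1), the volume is multiplied by at most $1-1/e$.

If the procedure has not returned after $q$ samples, it follows that
$$32^{-2m}\le(1-1/e)^qL^m .$$
Thus $q\le2.2\,m\ln(1024L)$, and the total number of samples is at most $3m\ln(1024L)$. ∎

## Appendix C: Proof of Theorem 1

### Upper bound

Every label is either observed or inferred from a chain that holds. The output is therefore $\gamma$-correct.

In a round, the lists give at most $2m_0/L_0$ chains, which cover at least $m_0/2$ vertices of $\mathcal S$. Apply Lemma 1 to each chain, and let $\mathcal F$ be the set of vertices of $\mathcal W$ settled by the resulting subchains. Then $|\mathcal F\cap\mathcal S|\ge m_0/2$, and all of $\mathcal F$ is labeled in this round.

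The set $\mathcal F$ belongs to the family $\mathfrak F$ used to choose $\mathcal S$. By (1),
$$\ln|\mathfrak F|\le\frac{2m_0}{L_0}\cdot3k_0\ln N\le\frac{m_0}8 .$$
Since $m_0\ge8$, inequality (3) gives $|\mathcal F|\ge|\mathcal W|/8$. There are thus $O(\ln N)$ rounds.

If any round occurs, then $m_0<N$, and (2) gives $L_0<N$. By Lemma 2, a round uses $O(m_0\ln N)$ samples. Including the last step, the total is $O(m_0\ln^2N)$.

Finally, $k_0=O(\kappa\ln N)$, so $L_0=O(\kappa\ln^2N)$. By (2), $m_0=O(\alpha_\kappa\ln^2N)$. This proves (a).

### Lower bound

*Parameters.* Put
$$r=\min(B-4,\lceil\ln N\rceil),\qquad b=\Big\lfloor\frac{B-2}{r+2}\Big\rfloor,$$
$$A=8N^{2/r},\qquad R=4A,\qquad p=\Big\lfloor\frac{\ln(1/\gamma)}{2\ln R}\Big\rfloor .$$
Since $r\le2\ln N$, we have $\ln R\le9(\ln N)/r$. The hypotheses give $r\ln(1/\gamma)\ge18\ln N$. Hence $b,p\ge1$, and
$$bp\ge\frac{B}{10r}\cdot\frac{r\ln(1/\gamma)}{36\ln N}=\frac{B\ln(1/\gamma)}{360\ln N}.$$
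By (2),
$$\alpha_{bp}\ge\frac{\alpha_\kappa}{\lceil360\ln N\rceil}.\tag{5}$$

Take a set $\mathcal S$ of $\alpha_{bp}$ vertices with a proper coloring $w\mapsto(j_w,i_w)\in\{1,\dots,p\}\times\{1,\dots,b\}$.

Assign to its vertices points $\boldsymbol t_w$ in the ball of radius $N^{1/r}$ in $\mathbb R^r$, at mutual distances at least $1$. This is possible because the unit balls around a maximal such set cover that ball, so the set has at least $N$ points. Define
$$q_v(w)=2\|\boldsymbol t_w-\boldsymbol t_v\|_2^2-1 .$$
Then $q_v(v)=-1$, and $1\le q_v(w)<A$ for $w\ne v$.

*The signals.* Let $\beta_i=(b+i)/(2b)$. We define a signal $\boldsymbol x^0$, and a signal $\boldsymbol x^v$ for each $v\in\mathcal S$. For $w\in\mathcal S$, set
$$x_w^0=R^{j_w}\beta_{i_w},\qquad 
x^v_w=R^{j_w}\cdot\begin{cases}\beta_{i_w},&i_w<i_v,\\ q_v(w),&i_w=i_v,\\ 2A\beta_{i_w},&i_w>i_v.\end{cases}$$
Let $\boldsymbol g$ vanish on $\mathcal S$ and take distinct values in $[1,1+1/(2N)]$ elsewhere. Outside $\mathcal S$, all the signals equal $K\boldsymbol g$, where $K=R^{p+1}$. They have three properties.

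**(i) They lie in a $B$-dimensional space that contains $\boldsymbol g$ and the constants.** On the set $\{w\in\mathcal S:i_w=i\}$, each signal is $R^{j_w}$ times a linear combination of $1$, the coordinates of $\boldsymbol t_w$, and $\|\boldsymbol t_w\|_2^2$. Including $\boldsymbol g$ and $\boldsymbol 1$, at most $b(r+2)+2\le B$ vectors are needed. Enlarge their span to a space $\mathcal X$ of dimension $B$.

**(ii) The signals $\boldsymbol x^v$ and $\boldsymbol x^0$ agree on every sample that does not involve $v$.** Apart from $x^v_v$, all entries are positive. The factor multiplying $R^{j_w}$ lies in $(1/2,R/2]$, and is strictly larger for larger $i_w$. Values on $\mathcal S\setminus\{v\}$ therefore increase strictly with the lexicographic order of the colors. Adjacent vertices have different colors. The values outside $\mathcal S$ are common to all signals and exceed those inside. This argument also shows that no sample of any of the signals is zero.

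**(iii) Every entry has magnitude greater than $\gamma$ times the peak.** The ratio of the largest magnitude to the smallest is less than $4K/R=4R^p\le R^{2p}\le1/\gamma$.

*The sample count.* By (iii), a $\gamma$-correct labeling gives $v$ the label $1$ under $\boldsymbol x^0$ and the label $-1$ under $\boldsymbol x^v$. Run a sampler on these two signals with the same random choices. By (ii), the runs coincide unless the run on $\boldsymbol x^0$ involves $v$. When they coincide, at most one is correct.

Both runs succeed with probability at least $2/3$, so the run on $\boldsymbol x^0$ involves $v$ with probability at least $1/3$. This holds for each $v\in\mathcal S$. A sample involves at most two vertices, so
$$M_{\rm all}\ge|\mathcal S|/6.\tag{6}$$
Together with (5), this proves (b). ∎

## Appendix D: Proof of Lemma 3

By symmetry, let $s=1$. Scan $\pi$ as in Appendix A, with $\mathcal F_\nu$ in place of $\mathcal F$. It suffices to bound the number $k$ of kept vertices $v_1,\dots,v_k$.

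Define $X_j$ and $d_j$ as before, and let $\mathcal C_j=\mathcal C(1;v_1,\dots,v_j)$. Since $v_j$ was kept,
$$\nu(\mathcal C_{j-1}\cap\{X_j<-\tau\})>\eta.\tag{7}$$

*Assigning a scale to each index.* Let $n=\lceil\log_2(1/\tau)\rceil+1$. Call the numbers $\tau,2\tau,\dots,2^{n-1}\tau$ *scales*, and put $\eta'=\eta/n$.

At a point of the event in (7), we have $0\le X_{j-1}\le1$. If $a$ is the smallest scale with $X_{j-1}\le a$, then
$$|d_j|>X_{j-1}+\tau>a/2 .$$
Hence each index $j$ can be assigned a scale $a$ such that
$$\nu(\mathcal D_{j-1}\cap\{|d_j|>a/2\})>\eta',\qquad\text{where }\mathcal D_j=\mathcal C_j\cap\{X_j\le a\}.\tag{8}$$

*Grouping the indices.* Fix a scale $a$. The sets $\mathcal D_j$ are convex. They decrease with $j$, because $X_{j-1}\le X_j$ on $\mathcal C_j$. Group the indices assigned to $a$ by the value of $\lfloor\log_2(1/\nu(\mathcal D_{j-1}))\rfloor$. By (8), there are at most $1+\log_2(1/\eta')$ groups.

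*Bounding one group.* Let $J$ be the largest index in a group, and put $\mathcal D=\mathcal D_{J-1}$. For $j<J$, let $e_j=\mathbb E_\nu[d_j\mid\mathcal D]$. On $\mathcal D$, the functionals $d_1,\dots,d_{J-1}$ are nonnegative and their sum is at most $a$. Therefore
$$e_j\ge0,\qquad\sum_{j<J}e_j\le a.\tag{9}$$

Let $j<J$ belong to the group. Then $\mathcal D\subseteq\mathcal D_{j-1}$ and $\nu(\mathcal D)\ge\nu(\mathcal D_{j-1})/2$. Markov's inequality on $\mathcal D$ gives
$$\nu(|d_j|\le2e_j\mid\mathcal D_{j-1})\ge1/4.\tag{10}$$

The distribution $\nu(\cdot\mid\mathcal D_{j-1})$ is uniform on a convex body, and $d_j$ is nonzero by (8). Let $\mu$ and $\sigma$ be the mean and standard deviation of $d_j$ under this distribution. The density bound in (F3), together with (10), gives $\sigma\le16e_j$. Chebyshev's inequality and (10) give $|\mu|\le2e_j+2\sigma\le34e_j$.

With $t=1+\ln(1/\eta')$, the tail bound in (F3) now yields
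$$\nu(|d_j|>50te_j\mid\mathcal D_{j-1})\le\eta' .$$
On the other hand, (8) implies $\nu(|d_j|>a/2\mid\mathcal D_{j-1})>\eta'$. Hence $e_j>a/(100t)$. By (9), the group has at most $100t+1$ members.

Summing over groups and scales,
$$k\le n\,\big(1+\log_2(1/\eta')\big)\,(100t+1)\le C\ln^3\frac1{\tau\eta}.$$
This completes the proof. ∎

## Appendix E: Proofs of Theorem 2 and Corollary 1

### Upper bound

Since $B\le N$, the parameters satisfy $k_1=O(\ell^3)$ and $L_1=O(\ell^4)$. By (2), $m_1=O(\alpha\ell^4)$.

*Splitting steps.* There are at most $N^2$ possible samples. By (F4), their hyperplanes form at most $N^{2B}$ cells. Except with probability $\eta$, the cell of $\boldsymbol h$ therefore has prior probability at least $\eta N^{-2B}$.

The feasible body always contains the part of this cell in the unit ball. A $\theta$-balanced sample multiplies its volume by at most $1-\theta$. Outside the exceptional event, the number of $\theta$-balanced samples taken is thus at most
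$$\theta^{-1}\big(2B\ln N+\ln(1/\eta)\big).\tag{11}$$
For $\theta=1/(2L_1)$, this is $O(B\ell^5)$.

*Path steps.* In a path step, each of the $L_1$ predictions fails with probability less than $1/(2L_1)$. The path therefore holds with conditional probability at least $1/2$. By Lemma 4, the loop ends after at most
$$T=\lceil4m_1\ln N/L_1\rceil$$
paths have held.

Let $n=\lceil4T+8\ln(1/\eta)\rceil$. By comparison with $n$ fair coin tosses and Hoeffding's inequality, more than $n$ path steps occur with probability at most $e^{-n/8}\le\eta$. Otherwise the path steps and the last step use at most $L_1n+m_1=O(\alpha\ell^5)$ samples.

*Correctness.* Condition on the history at the start of a path step, and let $v\in\mathcal W\cap\mathcal F_\nu(\pi)$. The vertex is labeled in this step with probability at least $1/2$. It is labeled with $s_vx_v<-\tau$ with probability at most $\eta$. The second probability is thus at most $2\eta$ times the first.

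A vertex is labeled only once. Summing over steps and vertices,
$$\mathbb P(s_vx_v<-\tau\text{ for some }v)\le2N\eta=\gamma/4 .$$

A vertex whose row has norm $1$ has prior variance $1/(B+2)$. By (F3),
$$\mathbb P(\gamma\|\boldsymbol x\|_\infty<\tau)\le\frac{2\tau}{\gamma}\sqrt{B+2}=\frac\gamma4.\tag{12}$$
Outside these two events, the labeling is $\gamma$-correct. All exceptional events together have probability at most $2\eta+\gamma/2\le\gamma$. This proves (a).

### Proof of Corollary 1

Put $M_0=L_1T+m_1=O(\alpha\ell^5)$ and $\theta=\varepsilon/M_0$. As long as a $\theta$-balanced sample exists, the policy takes one. Stop at the first moment when none exists. By (11), this happens within $O(\varepsilon^{-1}B\alpha\ell^6)$ samples, except with probability $\eta$.

Now keep $\nu$ fixed and take no more samples. Starting from $\mathcal W=\mathcal V$, apply Lemma 4 at most $T$ times, labeling vertices as if each path held. Label the remaining vertices, at most $m_1$ in number, by their predictions.

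At most $M_0$ predictions are used, so some prediction fails with probability at most $\varepsilon$. The probability that all of them hold while $s_vx_v<-\tau$ for some $v$ is at most $N\eta$. With (12), the total failure probability is at most $\varepsilon+(N+1)\eta+\gamma/4\le\varepsilon+\gamma$. ∎

### Lower bound

*The term $B$.* Let $\boldsymbol U_B$ consist of $B$ coordinate vectors. By (F3), some $|h_i|$ is at most $\gamma$ with probability at most $2\gamma B\sqrt{B+2}\le1/4$. A successful sampler must therefore output the exact signs of $h_1,\dots,h_B$ with probability at least $1/2$.

These signs are uniformly distributed. Once its random choices are fixed, a sampler with budget $M$ has at most $3^M$ outputs. Hence $3^M\ge2^{B-1}$. This proves (b) when $\alpha\le2B$.

*The term $\alpha$.* Suppose that $\alpha>2B$, and let $\mathcal I$ be a maximum independent set. Choose $\mathcal S\subseteq\mathcal I$ of size $n=\alpha-B+3$, and identify it with $\{1,\dots,n\}$. For $w\in\mathcal S$, set
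$$x_w=\frac{h_1+\sqrt2\,h_2\cos(2\pi w/n)+\sqrt2\,h_3\sin(2\pi w/n)}{\sqrt n}.$$
Let the other vertices of $\mathcal I$ carry $h_4,\dots,h_B$, and let the signal vanish outside $\mathcal I$. These formulas define an orthonormal basis. Every edge has at most one end in $\mathcal I$, so each edge sample can be replaced by a vertex sample.

Generate the uniform direction by a standard Gaussian $\boldsymbol h$, and suppose that $M<n$. Condition on the sampler's random choices and on $h_4,\dots,h_B$. With probability at least $1/2$, these coordinates are all at most $2N$ in magnitude; assume that they are. If every answer on $\mathcal S$ is positive, the sampler leaves some vertex $v\in\mathcal S$ unsampled.

Consider two balls of radius $1/(2n^2)$ in the coordinates $(h_1,h_2,h_3)$. The first is centered at $(1,0,0)$. The second is centered at the point for which
$$\sqrt n\,x_w=\cos(\pi/n)-\cos(2\pi(w-v)/n).$$
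The right side is at most $-2/n^2$ for $w=v$, and at least $2/n^2$ otherwise. Within either ball, $\sqrt n\,x_w$ differs from its central value by less than $1/n^2$.

On both balls, the signal is therefore positive on $\mathcal S\setminus\{v\}$, and the sampler gives the same output. However, $x_v$ has opposite signs on the two balls, and
$$|x_v|\ge n^{-5/2}>2N\gamma\ge\gamma\|\boldsymbol x\|_\infty .$$
The output is incorrect throughout one of them.

Both centers have norm less than $2$, so each ball has Gaussian measure at least $cN^{-6}$. The failure probability is at least $cN^{-6}/2$, which exceeds $\gamma$ when $C$ is large enough. Hence $M_{\rm rand}\ge n\ge\alpha/2$, which proves (b). ∎

## Appendix F: Proof of Theorem 3

Call the $B$ special vertices *hubs*. Let $\mathcal G'$ be the graph induced on the other $n=N-B>B$ vertices. By (2),
$$\alpha_\kappa(\mathcal G)\le\alpha_\kappa(\mathcal G')+B\le2\alpha_\kappa(\mathcal G').$$

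Apply the construction of Appendix C to $\mathcal G'$, with the parameters still defined from $N$, and with two changes. If $\mathcal S$ is the whole vertex set of $\mathcal G'$, remove one vertex from it. Also take $K=8N^2R^{p+1}$.

We obtain a space $\mathcal X\subseteq\mathbb R^n$, and $|\mathcal S|\ge c\,\alpha_\kappa(\mathcal G)/\ln N$. Properties (i) and (ii) are unchanged. Property (iii) still holds, since $4K/R\le32N^2\gamma^{-1/2}\le1/\gamma$.

*Two further properties.* Each constructed signal has the form $\boldsymbol x=K\boldsymbol g+\boldsymbol e$, where $\|\boldsymbol e\|_\infty\le K/(8N^2)$. The mean $\bar g$ of $\boldsymbol g$ lies in $[1/N,\,1-1/(2N)]$. Hence the mean $\bar x$ satisfies
$$\max_{w\in\mathcal S}|x_w|<\frac K{2N}<\bar x<K\le\min_{w\notin\mathcal S}x_w.\tag{13}$$

Let the columns of $\boldsymbol Y\in\mathbb R^{n\times(B-1)}$ be an orthonormal basis of the mean-zero part of $\mathcal X$. Let those of $\boldsymbol Z\in\mathbb R^{B\times(B-1)}$ be an orthonormal basis of the mean-zero vectors in $\mathbb R^B$. Choose $\boldsymbol Z$ so that $\boldsymbol Z\boldsymbol Y^\top\boldsymbol g$ is a positive multiple of $(j-(B+1)/2)_{j=1}^B$.

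The vector $\boldsymbol Z\boldsymbol Y^\top\boldsymbol g$ has norm $\|\boldsymbol g-\bar g\boldsymbol 1\|_2\ge1/2$. Consecutive entries of $K\boldsymbol Z\boldsymbol Y^\top\boldsymbol g$ therefore differ by at least $K/(2N^{3/2})$. Also,
$$\|\boldsymbol Z\boldsymbol Y^\top\boldsymbol e\|_\infty\le\|\boldsymbol e\|_2\le K/(8N^{3/2}).$$
It follows that, for every constructed signal,
$$\text{the entries of }\boldsymbol Z\boldsymbol Y^\top\boldsymbol x\text{ are strictly increasing.}\tag{14}$$

*The weights.* Give the edges between $\mathcal G'$ and the hubs the weight matrix
$$\boldsymbol\Omega=\tfrac1B\boldsymbol 1\boldsymbol 1^\top+\epsilon\,\boldsymbol Y\boldsymbol Z^\top .$$
Its entries are positive for small $\epsilon>0$. For now, give all other edges weight zero. The rows of $\boldsymbol\Omega$ sum to $1$ and its columns sum to $\omega=n/B>1$, so the Laplacian is
$$\begin{pmatrix}\boldsymbol I&-\boldsymbol\Omega\\-\boldsymbol\Omega^\top&\omega\boldsymbol I\end{pmatrix}.$$
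The space $\mathbb R^N$ splits into the following invariant subspaces.

- The span of $(\boldsymbol 1,\boldsymbol 0)$ and $(\boldsymbol 0,\boldsymbol 1)$ has eigenvalues $0$ and $1+\omega$.
- For corresponding columns $\boldsymbol y_i$ and $\boldsymbol z_i$, the span of $(\boldsymbol y_i,\boldsymbol 0)$ and $(\boldsymbol 0,\boldsymbol z_i)$ carries the matrix $\left(\begin{smallmatrix}1&-\epsilon\\-\epsilon&\omega\end{smallmatrix}\right)$. One eigenvalue exceeds $\omega$. The other is some $\lambda<1$, with eigenvector $(\boldsymbol y_i,\zeta\boldsymbol z_i)$, where $\zeta=\epsilon/(\omega-\lambda)$.
- The vectors $(\boldsymbol y,\boldsymbol 0)$ with $\boldsymbol y\perp\mathcal X$ have eigenvalue $1$.

Exactly $B$ eigenvalues are less than $1$. Their eigenvectors span
$$\{(\boldsymbol x,\ \bar x\boldsymbol 1+\zeta\boldsymbol Z\boldsymbol Y^\top\boldsymbol x):\boldsymbol x\in\mathcal X\}.$$

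Extend the constructed signals to the hubs by this formula. Here $\zeta>0$, and $\zeta\to0$ as $\epsilon\to0$. For small $\epsilon$, (13) fixes the sign at every hub and on every edge between a hub and $\mathcal G'$. Property (14) fixes the sign on every edge between two hubs. These signs are nonzero and are the same for all the signals. The extended signals therefore satisfy (ii) and (iii) on $\mathcal G$.

Finally, give all remaining edges a common small positive weight. The $B$th and $(B+1)$th eigenvalues are distinct, so the orthogonal projector onto the lowest $B$ eigenvectors depends continuously on this weight near zero. Apply the new projector to the extended signals. Properties (ii) and (iii), and the signs at the vertices, are given by finitely many strict inequalities. They persist when the weight is small enough. The argument for (6) now gives
$$M_{\rm all}\ge|\mathcal S|/6\ge c\,\alpha_\kappa(\mathcal G)/\ln N .$$
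This completes the proof. ∎
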